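# Spend Your Luck Once: Rejection-Sampled Prefixes Provably Back-Generalize

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrefixRL trains a language model to finish prefixes of rare successful traces. Setlur et al. (2026) observed that this also improves the original, no-prefix problem, and left this **back-generalization** unexplained. We prove it in a step-level model of reasoning, for every verifier that punishes late mistakes at least as much as early ones. With independent steps, suppose rejection-sampled prefixes leave a fraction $\beta$ of the trace to complete. Then every policy's no-prefix failure rate is at most $1/(\beta(1-p))$ times its prefixed failure rate, where $p$ is the sampler's pass rate. The factor $1/\beta$ is sharp, a version holds for models that learn in context, and expert prefixes admit no such bound. On hard problems, a constant number of sampled traces certifies all policies at once. We also determine the cost of self-improvement, rejection sampling included. Reaching accuracy $1-\varepsilon$ with a class of size $2^d$ takes $\widetilde\Theta(1/p+d/\varepsilon)$ rollouts when prefixes are reused, and $\widetilde\Theta(d/p+d/\varepsilon)$ when they are not.

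## 1 Introduction

On a hard problem, a base model succeeds with a tiny probability $p$, so each correct trace costs about $1/p$ rollouts. PrefixRL (Setlur et al., 2026) pays this price for one trace, cuts it at a few points, and trains the model to complete the resulting prefixes.

Two of its findings lie outside its theory. *First*, training only on long prefixes raises no-prefix accuracy, whereas the analysis samples prefixes of every length. *Second*, the method beats supervised fine-tuning (SFT) followed by RL even after paying for the traces, whereas the separation theorem supplies the trace for free.

It is tempting to say that late steps exercise the same skill as early ones, so transfer is automatic. But a prefix can help too much. A model that leans on it may solve the prefixed problem almost surely, stop receiving a learning signal, and still almost never solve the original. With expert prefixes this happens even when every step uses the same skill (Proposition 3.4).

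***Lucky prefixes cannot help too much.*** Call a trace *lucky* if it was obtained by rejection sampling. Our main result, Theorem 3.1, bounds no-prefix failure by failure on lucky prefixes. It holds whichever optimizer produced the policy, and however much the policy has improved since the traces were collected.

***A few lucky traces suffice.*** Theorem 3.3 replaces the expectation over traces by a fixed sample. Its size does not depend on the horizon, the policy class or the target accuracy.

***Reusing prefixes makes exploration an additive cost.*** Theorem 4.1 gives an algorithm that trains only on long prefixes and uses $\widetilde O(1/p+d/\varepsilon)$ rollouts in total. Theorem 4.2 shows that this is optimal. It also shows that every method that starts its rollouts from scratch needs $\widetilde\Omega(d/p)$.

## 2 Preliminaries

***Setup.*** Fix a problem. A trace has $H$ steps, each of which may be a token or a longer block such as a lemma. Step $i$ has a hidden *mark* $b_i\in\{0,1\}$, where $1$ means correct. The verifier returns $r\in\{0,1\}$, accepting with probability $\varphi(b_1,\dots,b_H)$. It is *Boolean* if $\varphi$ takes values in $\{0,1\}$.

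We identify a prefix $u$ with its marks. For a policy $\pi$, let $\pi(1\mid u)$ be the probability that the next step is correct. Let $V^\pi(u)$ be the probability that its completion is accepted. Put $F^\pi=1-V^\pi$ and $J(\pi)=V^\pi(\varnothing)$.

**Assumption 2.1 (Forgiving verifier).** The value of $\varphi$ does not decrease when a mistake is corrected, or when a mistake is swapped with an earlier correct step.

Boolean verifiers of this kind are the monotone *shifted* families (Frankl, 1987). Examples are:

- allowing at most $t$ mistakes;
- thresholding a score whose nonnegative weights grow with position;
- requiring that no error remain open, when each correct step repairs one open error.

The class is closed under AND, OR and mixtures. The learner does not know $\varphi$.

**Assumption 2.2 (Shared skill).** Under each policy, the marks are i.i.d. Bernoulli$(\theta)$ given a latent accuracy $\theta\in(0,1)$, whose law depends on the policy. The policy continues a prefix by conditioning on its marks.

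This follows the Bayesian view of in-context learning (Xie et al., 2022): a good prefix may make the model more accurate. We measure that effect by
$$\rho_j=\max_{|u|=j}\big[\pi(1\mid u1)-\pi(1\mid u0)\big].$$
An *independent* policy has a constant accuracy $q$, and $\rho_j=0$. A *copying* policy with strength $\kappa$ is the Pólya urn
$$\pi(1\mid u)=\frac{\kappa q+\mathrm{ones}(u)}{\kappa+|u|},$$
for which $\rho_j=1/(\kappa+j+1)$. Independent policies are the case $\kappa=\infty$. Both assumptions are in force unless stated otherwise.

***Source of off-policy traces.*** A source policy $\sigma$ has pass rate $p=J(\sigma)>0$. Rejection sampling yields traces with law $\mu=\sigma(\cdot\mid r=1)$. For a cut $0\le h<H$, put $\ell=H-h$, $\beta=\ell/H$ and
$$\mathrm{Fail}_h(\pi)=\mathbb E_{y\sim\mu}\,F^\pi(y_{1:h}).$$
This is one minus the reward that PrefixRL maximizes on prefixed problems. Write $\sigma\preceq\pi$ if $\sigma(1\mid u)\le\pi(1\mid u)$ for every $u$.

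## 3 Lucky Prefixes Back-Generalize

All proofs are in Appendix A.

### 3.1 Prefixed Failure Controls No-Prefix Failure

**Theorem 3.1 (Back-generalization inequality).** If $\sigma\preceq\pi$, then for every cut $h$,
$$\mathrm{Fail}_h(\pi)\;\ge\;\beta\,\prod_{j=0}^{h-1}(1-\rho_j)\cdot\big(1-J(\pi)\big).$$

For independent policies, the proof shows that failure probability per remaining step is a submartingale along a lucky trace. Conditioning on success puts at least as much luck in each later step as in the current one. Revealing a step therefore removes, on average, at most its proportional share of the difficulty.

**Corollary 3.2 (No condition on the learner's accuracy).** Let $\sigma$ and $\pi$ be copying policies with the same $\kappa\in(0,\infty]$ and arbitrary accuracies. Then
$$\mathrm{Fail}_h(\pi)\;\ge\;\frac{\beta}{1+h/\kappa}\,\min\{1-J(\pi),\,1-p\}.$$
For $\kappa=\infty$, the constant $\beta$ is optimal for every $H$ and $h$.

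***Consequences for the original recipe.*** Setlur et al. cut uniformly between 40% and 80% of the trace, so $\beta$ averages $0.4$. With independent steps, no-prefix failure is then at most $2.5/(1-p)$ times average prefixed failure. The bound weakens for longer prefixes, in line with the slower transfer they report. The source may be a stronger model than the learner, provided the problem is still hard for it.

### 3.2 A Constant Number of Traces Certifies Every Policy

An expectation can be dominated by rare prefixes, and a policy can overfit a fixed sample. Neither is an obstacle here.

**Theorem 3.3 (Certification from few traces).** Let the verifier be Boolean and let $\sigma$ be independent with accuracy $s$. Suppose $p\le e^{-3/\beta}$ and $s\ell\ge4$. Fix $\varepsilon\in(0,1/2]$ and draw $k\ge(4/\beta)\ln(1/\delta)$ traces $y^1,\dots,y^k$ from $\mu$. With probability at least $1-\delta$, every independent policy $\pi$ satisfies
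$$\max_{i\le k}F^\pi(y^i_{1:h})<\frac{\beta^{10}\varepsilon}{16}\quad\Longrightarrow\quad J(\pi)\ge1-\varepsilon .$$

### 3.3 Expert Prefixes Can Fail to Back-Generalize

The first example below isolates the role of luck. The others show what goes wrong when our other conditions are dropped.

**Proposition 3.4 (Four obstructions).** With $h=H/2$, prefixed failure and $J(\pi)$ can both be arbitrarily small in each of these cases:

(a) Steps are independent and the verifier is a count threshold, but prefixes come from a flawless expert.

(b) Prefixes are lucky and the verifier is monotone, but early mistakes cost more than late ones.

(c) Both assumptions hold and $\pi=\sigma$, but in-context learning is unrestricted.

(d) Prefixes are lucky, steps are i.i.d., and the verifier is monotone and order-invariant, but there are two interacting kinds of mistake.

Despite (d), there are two broad guarantees beyond a single skill.

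**Theorem 3.5 (Many skills and many kinds of mistake).**

(a) Partition the steps among any number of skills. Let all marks be independent, with source accuracy $s_j$ and learner accuracy $q_j\ge s_j$ on skill $j$. Give each skill a Boolean forgiving test, and let the verifier be an AND–OR formula using each test once. If at least a fraction $\beta_0>0$ of every skill's steps lies after the cut, then $\mathrm{Fail}_h(\pi)\ge\beta_0(1-J(\pi))$.

(b) Let steps carry i.i.d. labels from a finite set, one label meaning "correct" and the others naming mistakes. Let the verifier be Boolean and order-invariant, and suppose correcting a step never hurts. If $\pi$ makes no kind of mistake more often than $\sigma$, then $\mathrm{Fail}_{H-1}(\pi)\ge(1-J(\pi))/H$.

> **Takeaway: the source's failures are what make its prefixes trustworthy.** Finishing an expert's trace may show little about a model. Under our assumptions, reliably finishing lucky traces shows that it can solve the problem unaided.

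## 4 Reusing Prefixes Makes the Cost of Exploration Additive

***Setup.*** We now charge for everything. At each step a context $z$, such as a subgoal or tool output, is drawn independently from an unknown law, and the policy picks an action $a$. The step is a mistake when $g^\star(z,a)=1$.

The learner knows a class $\mathcal G$ of at most $2^d$ binary *checkers* that contains $g^\star$, with $d\ge1$. In every context, the base policy $\pi^0$ is correct with probability at least $1/C$. Its pass rate is $p$. The verifier is Boolean, forgiving and unknown.

A *rollout* completes a possibly empty prefix of an earlier trace, with fresh contexts. It reveals the steps and the verdict, but no marks.

### 4.1 Training on Long Prefixes Attains the Additive Rate

The algorithm takes $k$ accepted traces, a cut $h$ and a tolerance $f\le1/(4C)$. For a large absolute constant $c_0$, set
$$\Lambda=\ln\frac{12H^2}{f},\qquad \xi=\frac1{400\,C^{3/2}\Lambda^2},\qquad R=\lceil2C\Lambda\rceil+1,$$
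$$K=\Big\lceil c_0\Big(d+\ln\frac{kHR}{\delta}\Big)\Big\rceil,\qquad N=K\lceil\xi^{-2}\rceil,\qquad M=\lceil 2N/f\rceil .$$

To *probe* a prefix, sample $M$ pairs of completions from the current policy. A pair is *split* if exactly one member is accepted. The prefix is *mixed* if at least $N$ pairs are split. Otherwise it is *high* if most completions are accepted, and *low* if not.

**Algorithm 1 (PrefixRL with a learned step checker).** Start from $\pi=\pi^0$ and repeat the following at most $R$ times, halting if a step cannot be carried out.

1. **Find a mixed prefix.** Probe the $k$ prefixes of length $h$. If all are high, return $\pi$. If none is mixed, take a low one and bisect along its trace, between lengths $h$ (low) and $H$ (high), until a mixed prefix appears. Let $n$ be its number of remaining steps.
2. **Score the checkers.** Take the first $N$ split pairs. For each $g\in\mathcal G$ and $t\le n$, count the steps that $g$ flags among the last $t$ of the rejected member, and subtract that count for the accepted member. Let $\hat D(g,t)$ be the median of $K$ equal-sized group means of this difference. From $M$ further completions of a length-$h$ prefix, compute the fraction $\hat P(g)$ of new steps that $g$ flags.
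3. **Select a checker.** Put $w(g,t)=4\Lambda\xi\big(2+\sqrt{t\hat P(g)}\big)$. Call $g$ *plausible* if $\hat D(g,t)+w(g,t)\ge\hat D(g',t)-w(g',t)$ for all $g'$ and $t$. Let $\hat g$ be a plausible checker with the least $\hat P$.
4. **Update.** The new policy draws an action from $\pi$ and, if $\hat g$ flags it, replaces it by a fresh draw from $\pi^0$.

The stored traces serve only as starting points. Below, $\widetilde O$ hides factors polylogarithmic in $H,C,k,1/f$ and $1/\delta$.

**Theorem 4.1 (Total cost of self-improvement).** Algorithm 1 uses $\widetilde O(C^4kd/f)$ rollouts, all from prefixes of length at least $h$. With probability at least $1-\delta$, its output fails with probability less than $f$ on each of the $k$ length-$h$ prefixes.

Consequently, for $\varepsilon\le1/2$, each of the following gives $J\ge1-\varepsilon$ with probability at least $1-2\delta$. Costs are expected rollouts, including rejection sampling from $\pi^0$.

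(a) *Long prefixes only.* If $p\le e^{-3/\beta}$ and $\ell\ge4C$, the cost is $\widetilde O\big(\frac1{\beta p}+\mathrm{poly}(C/\beta)\frac d\varepsilon\big)$.

(b) *Any prefix length.* For all $p>0$ and $H$, one lucky trace suffices, and the cost is $\frac1p+\widetilde O\big(C^5\frac d\varepsilon\big)$.

(c) *No prefixes.* If $p$ is a known lower bound on the pass rate, the cost is $\widetilde O\big(C^5(\frac dp+\frac d\varepsilon)\big)$.

### 4.2 No Method Matches This Rate Without Prefixes

**Theorem 4.2 (Lower bounds).** Let $2^{-H}\le p\le1/16$, $\varepsilon\le1/8$, $L=\ln(1/p)$ and $d\ge c_1L^3$, for a large absolute constant $c_1$. Suppose an algorithm uses at most $T$ rollouts. Suppose also that it attains $J\ge1-\varepsilon$ with probability at least $2/3$ on every instance with $C=2$ and base pass rate at least $p$. Then:

(a) $T=\Omega(1/p+d/\varepsilon)$.

(b) If every rollout starts from the empty prefix, $T=\Omega\big(d/(pL^3)\big)$.

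Part (b) allows unlimited computation and any use of past traces as training data. It therefore covers rejection sampling followed by SFT, off-policy RL and exploration bonuses. For constant $C\ge2$ and this parameter range, the minimax costs are:

| Access | Rollouts, up to logarithms |
|---|---|
| Every rollout starts from scratch | $d/p+d/\varepsilon$ |
| Prefixes may be reused | $1/p+d/\varepsilon$ |

> **Takeaway: luck needs to be bought only a constant number of times.** A learner that starts from scratch can need $\widetilde\Omega(d)$ lucky traces. A learner that returns to their prefixes needs $O(1)$.

## 5 Related Work and Discussion

***Resets and reverse curricula.*** Classical reset guarantees require coverage of a good policy at every depth (Kakade and Langford, 2002; Bagnell et al., 2003). Li (2026) shows that such coverage and policy realizability do not suffice in general. Reverse curricula move the cut back toward the start (Salimans and Chen, 2018; Xi et al., 2024), and Bu et al. (2025) analyze one such schedule. Our Theorems 3.1, 3.3 and 4.1(a) never require a short prefix. Beliaev (2026) informally attributes transfer to shared sub-skills. Adapting the cut to the pass rate, as step 1 does, is established practice (Amani et al., 2025; Zhu et al., 2026).

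***The coverage barrier.*** Rajaraman et al. (2026a) obtain a cost of $\widetilde O(dC_{\rm seq}+d/\varepsilon)$, where $C_{\rm seq}$ is sequence-level coverage. Mousavi-Hosseini and Erdogdu (2026) show that an analogous product is minimax optimal for linear models. Those results allow general dependence between steps. We assume more about the steps and remove the product, using only an unknown full-length verifier. Rajaraman et al. (2026b) weaken the coverage requirement by also verifying shorter instances.

The closest additive-versus-multiplicative separation is due to Diakonikolas, Kane and Ma (2024), for learning Gaussian halfspaces with membership queries. Our proof of Theorem 4.2(b) uses their idea of counting transcripts with few rare labels.

***Isoperimetry.*** For independent steps, a symmetric verifier and $\sigma=\pi$, Theorem 3.1 follows from the maximal-correlation theorem of Dembo, Kagan and Shepp (2001). Our inequality compares two different measures, allows dependent steps and replaces symmetry by shiftedness. Theorem 3.5(b) is a relative of the biased edge-isoperimetric inequality (see Ellis, Keller and Lifshitz, 2017).

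***Limitations.*** These are theorems about a step-level model, and we have not tested its assumptions on language models. They give no useful guarantee when the prefix supplies a one-off insight that later steps never need again. Theorem 3.3 and Section 4 require independent steps. Algorithm 1 enumerates $\mathcal G$, and we have not optimized the powers of $C$ and $\beta$.

## 6 Conclusion

In our model, back-generalization comes from a shared skill together with the way the prefixes were obtained. Rejection sampling on a hard problem leaves a proportional share of the difficulty in the suffix. A few such prefixes then support all further learning at the optimal cost. The results also make a testable prediction: at equal prefixed accuracy, prefixes from a source that rarely succeeds should be a more reliable guide to no-prefix accuracy than expert prefixes.

## Appendix A: Omitted Proofs

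Two auxiliary lemmas are proved in Section A.7. At a prefix $u$ with $n$ steps remaining, $B$ denotes the next mark and $S$ the fraction of ones among the remaining marks. Conditionally on $u$, we write
$$\Delta=V^\pi(u1)-V^\pi(u0),\qquad \gamma=\mathrm{Cov}_\pi(S,r),\qquad m=\mathbb P_\sigma(B=1\mid r=1).$$
Thus $m$ is the probability that a lucky trace continues $u$ correctly.

### A.1 Proof of Theorem 3.1 and Corollary 3.2

Fix $u$ of length $j<h$ with $\mu(u)>0$. Write $q=\pi(1\mid u)$, $V=V^\pi(u)$ and $F=1-V$. Both policies have full support, so $V>0$. Lemma A.1(i) for $\sigma$, followed by Lemma A.1(iii), gives
$$m\le\mathbb E_\sigma[S\mid r=1]\le\mathbb E_\pi[S\mid r=1]=q+\gamma/V.\tag{1}$$
Lemma A.1(i) for $\pi$ gives $0\le\Delta\le\gamma/(q(1-q))$. Using Lemma A.1(ii),
$$F-\mathbb E_\mu[F^\pi(uB)\mid u]=(m-q)\Delta\le\frac{\gamma^2}{q(1-q)V}\le F\Big(\frac1n+\Big(1-\frac1n\Big)\rho_j\Big).$$
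Hence $\mathbb E_\mu[F^\pi(uB)\mid u]\ge(1-1/n)(1-\rho_j)F$. Iterate over $j=0,\dots,h-1$. The factors $1-1/n$ telescope to $\beta$, which proves the theorem.

***The corollary.*** For copying policies, $\prod_{j<h}(1-\rho_j)=\kappa/(\kappa+h)$. If $\pi$ is at least as accurate as $\sigma$, apply the theorem. Otherwise, couple the two policies step by step so that the marks of $\sigma$ dominate those of $\pi$. This gives $F^\pi\ge F^\sigma$ at every prefix, and we apply the theorem with learner $\sigma$.

For sharpness, let the verifier require every step to be correct. An independent learner has $\mathrm{Fail}_h=1-q^\ell$ and $1-J=1-q^H$. Their ratio tends to $\beta$ as $q\to1$. ∎

### A.2 Proof of Theorem 3.3

Use a subscript $x$ for the independent policy with accuracy $x$. Since $\varphi(1,\dots,1)=1$ and $p<1/2$, there is $q\in(s,1)$ with $F_q(\varnothing)=\varepsilon$. For $y\sim\mu$, let $\mathcal E$ be the event that $V_s(y_{1:j})\le1/2$ for all $j\le h$. We will show
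$$\mathbb P(\mathcal E)\ge\beta/2,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\sqrt{\varepsilon/F_q(y_{1:h})}\Big]\le\beta^{-4}.\tag{2}$$

Given (2), Markov's inequality shows that $\mathcal E$ and $F_q(y_{1:h})<\beta^{10}\varepsilon/16$ occur together with probability at most $\beta/4$. So each trace has $F_q(y_{1:h})\ge\beta^{10}\varepsilon/16$ with probability at least $\beta/4$. With probability at least $1-\delta$, one of the $k$ traces does.

Failure probabilities are nonincreasing in accuracy. A policy that beats the threshold on that trace therefore has accuracy above $q$, and so $J\ge1-\varepsilon$.

***The prefix often stays hard for the source.*** Let $Z_j=\ln(1/V_s(y_{1:j}))$ and $L=Z_0\ge3/\beta$. Since $\mu(b\mid u)=\sigma(b\mid u)V_s(ub)/V_s(u)$, the expected one-step decrease of $Z$ at $u$ is the binary divergence $\mathrm{kl}(m\|s)$.

Put $\bar m=\mathbb E_s[S\mid r=1]$. Lemma A.1(i) gives $s\le m\le\bar m$. Conditioning the completion on acceptance costs relative entropy $Z_j$. By superadditivity and convexity, this is at least $n\,\mathrm{kl}(\bar m\|s)$. So $\mathrm{kl}(m\|s)\le Z_j/n$, and $Z_j/(H-j)$ is a submartingale.

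Let $\tau$ be the first $j$ with $V_s(y_{1:j})>1/2$, capped at $h$. Optional stopping gives $\mathbb EZ_\tau\ge\beta L$. The formula for $\mu(b\mid u)$ also shows that $1/V_s$ is a supermartingale, so $\mathbb Ee^{Z_\tau-L}\le1$.

Off $\mathcal E$ we have $Z_\tau<\ln2$. On $\mathcal E$ we use $Z_\tau\le L+e^{Z_\tau-L-1}$. Thus
$$\beta L\le\ln2+L\,\mathbb P(\mathcal E)+1/e,$$
and $L\ge3/\beta$ gives $\mathbb P(\mathcal E)\ge\beta/2$.

***A negative moment grows slowly.*** Fix $u$ with $0<V_s(u)\le1/2$ and $n>\ell$. Write $V,F$ for $V_q(u),F_q(u)$, and $F^b=F_q(ub)$. We claim that
$$\Psi(m):=m\sqrt{F/F^1}+(1-m)\sqrt{F/F^0}\le1+4/n.\tag{3}$$
Iterating (3) proves the second part of (2), because $\prod_{n=\ell+1}^H(1+4/n)\le\beta^{-4}$.

Let $m'=\mathbb P_q(B=1\mid r=0)\le q$. By Bayes' rule, $F^1/F=m'/q$ and $F^0/F=(1-m')/(1-q)$. Each case below shows $F^1>0$. The function $\Psi$ is affine and nondecreasing, and
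$$\Psi(m')=\sqrt{qm'}+\sqrt{(1-q)(1-m')}\le1.$$
So it remains to treat $m>m'$.

*Case $V\ge1/2$.* Choose $x\in[s,q]$ with $V_x(u)=1/2$, and let $\alpha=2\,\mathrm{Cov}_x(S,r)$. Lemma A.1(ii) and $nx\ge4$ give $\alpha\le\sqrt{x(1-x)/n}\le x/2$. Parts (i) and (iii) give
$$m\le\mathbb E_x[S\mid r=1]=x+\alpha,$$
$$m'\ge\mathbb E_q[S\mid r=0]\ge\mathbb E_x[S\mid r=0]=x-\alpha>0 .$$
By Cauchy–Schwarz,
$$\Psi(m)^2\le\frac{m^2}{m'}+\frac{(1-m)^2}{1-m'}=1+\frac{(m-m')^2}{m'(1-m')}.$$
For $m>m'$, this expression increases in $m$ and decreases in $m'$. It is therefore at most
$$1+\frac{4\alpha^2}{(x-\alpha)(1-x+\alpha)}\le1+\frac8n,$$
which gives (3).

*Case $V<1/2$.* Lemma A.1 and $nq\ge4$ give
$$F-F^1=(1-q)\Delta\le\gamma/q\le\sqrt{VF/(nq)}\le F/2 .$$
The slope of $\Psi$ is thus at most $\Delta/\sqrt{F^0F^1}\le\sqrt2\,\Delta/F$. By (1) and $m'\ge q-\gamma/F$, we have $m-m'\le\gamma/(VF)$. Hence
$$\Psi(m)\le1+\frac{\sqrt2\,\gamma^2}{q(1-q)VF^2}\le1+\frac{\sqrt2}{nF}\le1+\frac4n.\qquad∎$$

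### A.3 Proof of Proposition 3.4

(a) Accept when at least $0.9H$ steps are correct, and let the learner have accuracy $0.85$. After a flawless first half, it needs 80% of the remaining steps. Hoeffding's inequality bounds its prefixed failure by $e^{-H/400}$ and its no-prefix success by $e^{-H/200}$.

(b) Accept when the first half is flawless. Prefixed failure is $0$, while $J=q^{H/2}$.

(c) Let $\theta=0.9$ with probability $1/H$ and $\theta=0.1$ otherwise. Accept when most steps are correct. Then $p=J=(1+o(1))/H$.

Draw a trace and regenerate its second half. Both versions have law $\pi$, so each verdict matches the majority of the shared first half except with probability $e^{-\Omega(H)}$. Therefore $\mathrm{Fail}_h\le e^{-\Omega(H)}/p\to0$.

(d) Each source step is a mistake of kind A with probability $1/2$, of kind B with probability $\lambda/H$, and otherwise correct. Accept if $\#\mathrm B=0$, or if both $\#\mathrm A\le0.3H$ and $\#\mathrm B\le0.75\lambda$. The learner eliminates A and keeps the rate of B.

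As $H\to\infty$, a lucky prefix has no B and about $H/4$ mistakes of kind A, with probability tending to one. So
$$\mathrm{Fail}_h\to\mathbb P(\mathrm{Poi}(\lambda/2)>0.75\lambda),\qquad J\to\mathbb P(\mathrm{Poi}(\lambda)\le0.75\lambda).$$
Both limits are $e^{-\Omega(\lambda)}$. ∎

### A.4 Proof of Theorem 3.5

(a) Draw an unconditioned source trace, and regenerate its suffix with the learner. For a subformula, let $X$ and $X'$ be its values before and after. Put $P=\mathbb P(X=1)$, and let $F$ be the learner's no-prefix failure on that subformula. We prove by induction that
$$a:=\mathbb P(X=1,X'=0)\ge\beta_0PF,\qquad b:=\mathbb P(X'=0)\ge F .$$
At a leaf, these follow from Theorem 3.1 and monotonicity. We may take all gates to have two inputs, and these inputs are independent.

At an AND gate, $b=1-(1-b_1)(1-b_2)\ge F$, and
$$a=P_1P_2-(P_1-a_1)(P_2-a_2)\ge P_1P_2\big[1-(1-\beta_0F_1)(1-\beta_0F_2)\big]\ge\beta_0PF .$$

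At an OR gate, $b=b_1b_2\ge F$ and $a=a_1b_2+a_2b_1-a_1a_2$. This is nondecreasing in each variable while $a_i\le b_i$. Lowering first the $a_i$ and then the $b_i$ to their bounds gives
$$a\ge F_1F_2\big[1-(1-\beta_0P_1)(1-\beta_0P_2)\big]\ge\beta_0PF .$$
At the root, $\mathrm{Fail}_h=a/P$.

(b) For $y\sim\mu$, let $A_i$ be the set of labels that keep $y$ accepted when placed at position $i$. It depends only on the other coordinates and contains "correct". Given those coordinates, $y_i\sim\sigma(\cdot\mid A_i)$.

The complement of $A_i$ contains only mistakes, so $\pi(A_i)\ge\sigma(A_i)$. Hence $\pi(o\mid A_i)\le\sigma(o\mid A_i)$ for each mistake $o$. The function $W(o)=V^\pi(y_{<i}\,o)$ is largest at "correct", so
$$V^\pi(y_{<i})\ge\pi(A_i)\,\mathbb E_{\pi(\cdot\mid A_i)}W\ge\mathbb E_{\sigma(\cdot\mid A_i)}W-\pi(A_i^c).$$
Take expectations and telescope to get $J(\pi)\ge1-\sum_i\mathbb E\,\pi(A_i^c)$. By order-invariance, every term of the sum equals $\mathrm{Fail}_{H-1}(\pi)$. ∎

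### A.5 Proof of Theorem 4.1

Each round uses $O((k+\log H)M)$ rollouts, which gives the stated count. Every iterate depends only on the current context, so its steps are i.i.d.

Let $P(g)$ be the probability that $g$ flags a step of the current policy, and let $\eta=P(g^\star)$. Initially $\eta\le1-1/C$. We show that each update multiplies $\eta$ by at most $1-1/(2C)$. Each concentration event below fails with conditional probability $e^{-\Omega(K)}$. By a union bound over rounds, probes, checkers and window lengths, all hold with probability at least $1-\delta$.

***Probes are accurate.*** At a probed prefix put $v=VF$, so that a pair splits with probability $2v$. By Chernoff bounds:

- A mixed prefix has $v>N/(4M)\ge f/12$.
- Any other prefix has $v<N/M\le f/2$. It then has $F<f$ if high, and $V<f$ if low.

Along a trace, $V(y_{1:j})\ge V(y_{1:j+1})/C$. Indeed, a correct step has probability at least $1/C$ and is at least as good as the stored one. Since $(1-f)/C>f$, a low prefix is never immediately followed by a high one. Bisection therefore finds a mixed prefix.

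A completion of an accepted trace's prefix can fail only by making a mistake. So at a mixed prefix,
$$\ell\eta\ge F\ge v>N/(4M)\ge f/12.\tag{4}$$

***Scores are accurate.*** Let $D(g,t)$ be the mean of the difference in step 2, and put $D_t=D(g^\star,t)\ge0$. Let $\mathrm{TP}(g)$ and $\mathrm{FP}(g)$ be the probabilities that $g$ flags a mistake and a correct step, respectively. The verdict depends only on the marks, so
$$D(g,t)=\big(\mathrm{TP}(g)-\mathrm{FP}(g)\big)D_t\le D_t.\tag{5}$$

For an unconditioned pair, the difference of flag counts is a sum of $t$ independent centered variables in $[-1,1]$. Its variance is at most $2tP(g)$. By Bernstein's inequality, it exceeds $2\sqrt{tP(g)\Lambda}+\Lambda$ in magnitude with probability at most $2e^{-\Lambda}$.

Conditioned on a split, that probability is at most $12e^{-\Lambda}/f=H^{-2}$. The difference is at most $H$ in magnitude, so its conditional standard deviation is at most $2\Lambda(1+\sqrt{tP(g)})$. Chebyshev's inequality for each group, followed by the median, gives
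$$|\hat D(g,t)-D(g,t)|\le4\Lambda\xi\big(1+\sqrt{tP(g)}\big).$$
The Chernoff bound, with $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$, and (4) give
$$\Big|\sqrt{\hat P(g)}-\sqrt{P(g)}\Big|\le\sqrt{K/(M\ell)}\le\min\big\{\xi/\sqrt\ell,\;2\xi\sqrt\eta\big\}.\tag{6}$$
As $t\le\ell$, we obtain $|\hat D(g,t)-D(g,t)|\le w(g,t)$.

***The selected checker is accurate.*** By (5), $g^\star$ is plausible, so $\hat P(\hat g)\le\hat P(g^\star)$. Then (6) yields
$$P(\hat g)\le(1+4\xi)^2\eta\le\Big(1+\frac1{4C}\Big)\eta .$$
Also $w(\hat g,t)\le w(g^\star,t)\le12\Lambda\xi(1+\sqrt{t\eta})$. Plausibility of $\hat g$ gives $D(\hat g,t)\ge D_t-4w(g^\star,t)$ for every $t$.

Since $1-\eta\ge1/C$ and $\Lambda\ge1+\ln H$, Lemma A.2 supplies a $t$ with $D_t\ge(1+\sqrt{t\eta})/(2\sqrt C\Lambda)$. For this $t$, (5) gives
$$\mathrm{TP}(\hat g)\ge1-96\sqrt C\Lambda^2\xi\ge1-\frac1{4C}.$$

***The error contracts.*** The updated policy errs with probability at most
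$$\big(1-\mathrm{TP}(\hat g)\big)\eta+\Big(1-\frac1C\Big)P(\hat g)\le\Big(1-\frac1{2C}\Big)\eta .$$
By (4), an update requires $\eta>f/(12H)$. So there are at most $\lceil2C\Lambda\rceil$ updates, and the algorithm returns with all $k$ prefixes high. Each iterate draws on average $1+\sum P(\hat g)=O(C)$ base actions per step.

***The three consequences.*** For (a), take $k=\lceil(4/\beta)\ln(1/\delta)\rceil$ and $f=\min\{\beta^{10}\varepsilon/16,1/(4C)\}$, and apply Theorem 3.3. The traces cost $k/p$ rollouts in expectation.

For (b), take $h=0$, $k=1$ and $f=\min\{\varepsilon,1/(4C)\}$.

For (c), take $h=0$ and $f=\min\{\varepsilon,p,1/(4C)\}$. Every iterate has $J\ge p\ge f$. The empty prefix is therefore never low, and no stored trace is needed. ∎

### A.6 Proof of Theorem 4.2

All instances have two actions, a uniform base policy and a hidden vector $\omega$ drawn uniformly from $\{0,1\}^d$. A *strategy* is any randomized, history-dependent rule for one rollout.

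In the *table instance*, a context is hard with probability $\lambda$, and is then uniform on $\{1,\dots,d\}$. The correct action in hard context $z$ is $\omega_z$. In the one remaining context, both actions are correct. The verifier requires every step to be correct.

***Part (b): a fixed strategy is rarely good.*** Take $\lambda=2(1-p^{1/H})\le1$. The base pass rate is then $p$, and $H\lambda\le2L$. Let $j=\lfloor d/(4L^2)\rfloor$, and run a fixed strategy $j$ times independently.

If $Z$ is the set of hard contexts met, all runs succeed with conditional probability at most $2^{-|Z|}$. This is also the probability that a uniformly random subset $U\subseteq\{1,\dots,d\}$ avoids $Z$. Writing $|U|/d=\frac12-\zeta$, we get
$$\mathbb E_\omega J^j\le\mathbb E\Big(1-\frac\lambda2+\lambda\zeta\Big)^{jH}\le p^j\,\mathbb E\exp\Big(\frac{jH\lambda\zeta}{1-\lambda/2}\Big)\le p^je^{2j^2L^2/d}\le(\sqrt e\,p)^j .$$
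The third inequality is Hoeffding's bound $\mathbb Ee^{t\zeta}\le e^{t^2/(8d)}$, with $t\le4jL$. Markov's inequality now gives $\mathbb P_\omega(J>4p)\le2^{-j}$.

***Part (b): few strategies are reachable.*** Fix all contexts and the algorithm's randomness, which are independent of $\omega$. Each strategy it uses, including its output, is then determined by the preceding verdicts.

Let $s=\lceil16pT\rceil$. The number of verdict strings of length at most $T$ with at most $s$ ones is
$$\sum_{i=0}^{s}\binom{T+1}{i+1}\le\Big(\frac{e(T+1)}{s+1}\Big)^{s+1}\le e^{L(s+1)}.$$
Suppose $T\le c\,d/(pL^3)$ for a small absolute constant $c$. Since $d\ge c_1L^3$, we have $e^{L(s+1)}2^{-j}\le1/4$. So with probability at least $3/4$, none of these strings yields a strategy with $J>4p$.

Before the first strategy with $J>4p$, the expected number of accepted rollouts is at most $4pT$. This number exceeds $s$ with probability at most $1/4$. Hence, with probability at least $1/2$, no such strategy ever appears, and the output has $J\le4p<1-\varepsilon$.

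***Part (a): the term $d/\varepsilon$.*** Use the table instance with $\lambda=8\varepsilon/H$, whose base pass rate is at least $1/2$. If $T\le d/(64\varepsilon)$, the rollouts meet at most $d/8$ hard contexts in expectation. With probability at least $3/4$, at least half of the hard contexts remain unseen.

A fresh trace then contains an unseen context with probability at least $1-e^{-4\varepsilon}>2\varepsilon$. The unseen bits of $\omega$ are uniform given the transcript. Flipping all of them reverses whether the first unseen context is answered correctly. So the output's failure probabilities under $\omega$ and its flip sum to more than $2\varepsilon$. The algorithm therefore misses its target with probability at least $3/8>1/3$.

***Part (a): the term $1/p$.*** Let $n=\lfloor\log_2(1/p)\rfloor$, so that $4\le n\le H$ and $d\ge2n$. Draw contexts uniformly from $\mathbb F_2^d$, and let the correct action be $\langle\omega,z\rangle$. Accept when the last $n$ steps are correct. The base pass rate is $2^{-n}\ge p$.

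Consider the fictitious run in which every verdict is reported as $0$. It is independent of $\omega$. Each rollout introduces a linear dependence among its last $n$ contexts with probability at most $2^{n-d}$. A trace with no such dependence is accepted with probability $2^{-n}$ over $\omega$.

If $T\le2^n/8$, the real and fictitious runs thus differ with probability at most $1/4$. The fictitious output has $\mathbb EJ\le2^{-n}+2^{n-d}\le1/8$, so it has $J\ge1/2$ with probability at most $1/4$. The algorithm then succeeds with probability at most $1/2$. Hence $T>2^n/8\ge1/(16p)$. ∎

### A.7 Auxiliary Lemmas

**Lemma A.1 (One-step comparisons).** Condition on a prefix $u$ with $n\ge1$ steps remaining. Let $q=\pi(1\mid u)$, $V=V^\pi(u)$ and $F=1-V$. Let $\rho=\pi(1\mid u1)-\pi(1\mid u0)$, with $\rho=0$ if $n=1$.

(i) The covariance of $r$ with a remaining mark is nonnegative and nondecreasing in the mark's position. In particular, $0\le q(1-q)\Delta=\mathrm{Cov}_\pi(B,r)\le\gamma$.

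(ii) $\gamma^2\le q(1-q)\,VF\,\big(\frac1n+(1-\frac1n)\rho\big)$.

(iii) If $\sigma\preceq\pi$, then $\mathbb E_\sigma[S\mid r=i]\le\mathbb E_\pi[S\mid r=i]$ for each verdict $i$ of positive probability.

*Proof.* Given $u$, the remaining marks are still a mixture of i.i.d. sequences, and hence exchangeable.

(i) For positions $i<j$, let $b^{ij}$ be $b$ with those marks swapped. By exchangeability and Assumption 2.1,
$$\mathbb E[(b_j-b_i)r]=\sum_{b:\,b_i=1,\,b_j=0}\pi(b\mid u)\big(\varphi(b^{ij})-\varphi(b)\big)\ge0 .$$
Also, $\mathrm{Cov}(B,r)=\mathbb E\,\mathrm{Cov}(B,r\mid\theta)+\mathrm{Cov}(\theta,\mathbb E[r\mid\theta])$. Both terms are nonnegative because $\varphi$ is monotone.

(ii) Distinct marks have covariance $q(1-q)\rho$, so $\mathrm{Var}(S)=q(1-q)(\frac1n+(1-\frac1n)\rho)$. Apply Cauchy–Schwarz with $\mathrm{Var}(r)=VF$.

(iii) Let $\pi_j$ and $\sigma_j$ be the probabilities of one particular continuation with $j$ ones. The ratio $\pi_{j+1}/\pi_j$ is the odds that the final mark is $1$, given that the previous $n-1$ marks contain $j$ ones. Thus $\sigma\preceq\pi$ makes $\pi_j/\sigma_j$ nondecreasing in $j$. Given $r=i$, the law of $S$ under $\pi$ is its law under $\sigma$ reweighted by this nondecreasing function. Such a reweighting cannot lower the mean. ∎

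**Lemma A.2 (Some window carries a strong signal).** Let an independent policy with accuracy $q=1-\eta$ complete a prefix with $n$ steps remaining, and suppose $v=VF>0$. Let $D_t$ be the expected number of mistakes in the last $t$ steps given rejection, minus that given acceptance. Then some $t\le n$ satisfies
$$D_t\ge\frac{\max\{1,\,2\sqrt{tq\eta}\}}{1+\ln n}.$$

*Proof.* Let $\gamma_t$ be the covariance of $r$ with the $t$-th mark from the end. Then $D_t=(\gamma_1+\dots+\gamma_t)/v$. By Lemma A.1(i), $\gamma_t$ is nonincreasing in $t$, so $\gamma_t\le vD_t/t$.

Let $\Delta_t$ be the value of $\Delta$ at the random prefix that has $t$ steps remaining. Then $\gamma_t=q\eta\,\mathbb E\Delta_t$. Parts (i) and (ii) of Lemma A.1, together with $\Delta_t\le1$, give
$$0\le\Delta_t\le1/\max\{1,2\sqrt{tq\eta}\}.$$
Summing the variances of the martingale increments of $V$ yields
$$v=\sum_{t=1}^nq\eta\,\mathbb E\Delta_t^2\le\sum_{t=1}^n\frac{\gamma_t}{\max\{1,2\sqrt{tq\eta}\}}\le v\sum_{t=1}^n\frac1t\cdot\frac{D_t}{\max\{1,2\sqrt{tq\eta}\}}.$$
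The claim follows from $\sum_{t\le n}1/t\le1+\ln n$. ∎
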